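\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand\define[1]{\textbf{#1}}
\newcommand\id{\mathrm{id}}
\newcommand\op{\mathrm{op}}
\newcommand\pto{\nrightarrow}
\newcommand\Set{\mathbf{Set}}
\newcommand\Lens{\mathbf{Lens}}
\newcommand\Test{\mathbf{Test}}
\newcommand\Game{\mathbf{Game}}
\newcommand\R{\mathbb R}
\newcommand\G{\mathcal G}
\newcommand\Hh{\mathcal H}
\newcommand\J{\mathcal J}
\newcommand\D{\mathcal D}
\newcommand\B{\mathbf B}
\newcommand\src{\mathfrak s}
\newcommand\tgt{\mathfrak t}
\newcommand\un{\mathfrak u}
\newcommand\test[3]{\langle #1 \,|\, #2 \,|\, #3 \rangle}

\title{Morphisms of open games as lax squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
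We give a short, self-contained proof of Hedges' theorem that open games over sets, lenses and contravariant lens morphisms form a symmetric monoidal pseudo double category.
Lenses equipped with a predicate on contexts form a symmetric monoidal category, which we order by implication.
An open game is a square matrix with entries in this category, and the two axioms for a morphism of games become one inequality between entries.
Morphisms can then be composed and tensored by monotonicity, and each structure isomorphism is a law of monoidal categories read entry by entry.
The same formulas give short proofs of Hedges' descriptions of states, and of the pure equilibria of normal form and sequential games.
\end{abstract}

\section{Introduction}

An open game is a piece of a game that can be joined to other pieces, in sequence by an operator $\odot$ and in parallel by an operator $\otimes$ \cite{ghwz}.
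Hedges \cite{morphisms} introduced \emph{contravariant lens morphisms} between open games, and proved that they are the 2-cells of a symmetric monoidal pseudo double category.

His proof follows best responses through three separate calculations: one for $\odot$ on morphisms, one for $\otimes$ on morphisms, and one for the interchange of the two operators.
The last two rest on a lemma about projecting contexts along six lenses, which is proved by a diagram chase.

In this paper we prove the same theorem, for the same games, morphisms and operators, from one observation.
A pair $p$ of strategy profiles of a game $\G$ determines a lens together with a predicate on contexts, which we call a \emph{tested lens} $\G[p]$.
If tested lenses are ordered by implication, then a triple $(s, \varphi, t)$ is a morphism $\G \to \G'$ exactly when
\[ \G[p] \circ s \leq t \circ \G'[\varphi p] \quad \text{for all } p. \]
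The two calculations on morphisms now take one line each, and mention neither contexts nor best responses.
Interchange is checked for single tested lenses, where there are no strategies.
All that remains of the projection lemma is a special case, which is proved by evaluating two functions at a point and is used once.

Sections \ref{sec:lenses}--\ref{sec:double} prove the theorem, assuming only that sets form a symmetric monoidal category under $\times$.
The final step, in which coherence diagrams are compared one component at a time, follows \cite{morphisms} and is written out in the appendix.
Section \ref{sec:states}, which is not needed for this, recovers the other three theorems of \cite{morphisms}.

The closest earlier work is that of Atkey, Gavranovi\'c, Ghani, Kupke, Ledent and Nordvall Forsberg \cite{atkey}.
The category of tested lenses, without its order, is their proposition 15, and the idea of adding strategies afterwards by taking families is also theirs.
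They obtain this category from a theory of arrows and bimodules, and use graded bimodules to pass from equilibrium predicates to best response relations.
Their result is a symmetric monoidal category of games up to isomorphism, so it does not cover contravariant lens morphisms.
The constructions over more general contexts in \cite{semantics,bayesian} also work with equivalence classes of games, and \cite{cybernetics} concerns a different notion of open game.
Double categories of lax squares go back to Ehresmann's quintets \cite{ehresmann}.
What we add is the recognition of contravariant lens morphisms as lax squares, with pairs of profiles as indices.
This reduces the double category to a monoidal category small enough to be checked by hand.

\section{The category of lenses}\label{sec:lenses}

This section fixes notation for the lenses of \cite{morphisms}, and proves the two facts about them that we need.

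\begin{definition}
A \define{diset} is a pair of sets $\Phi = (X, S)$.
A \define{history} of $\Phi$ is an element of $X$, and a \define{continuation} of $\Phi$ is a function $X \to S$.
A \define{lens} $f : (X, S) \to (Y, R)$ has a \define{view} $X \to Y$, written $x \mapsto fx$, and for each $x \in X$ an \define{update} $f^x : R \to S$.
Composition, written $g \circ f$ or $gf$, is given by
\[ (gf)x = g(fx), \qquad (gf)^x = f^x \circ g^{fx}, \]
and an identity lens has identity view and updates.

Put $(X_1, S_1) \otimes (X_2, S_2) = (X_1 \times X_2, S_1 \times S_2)$ and $I = (1, 1)$, and for $x = (x_1, x_2)$ put
\[ (f_1 \otimes f_2)x = (f_1 x_1, f_2 x_2), \quad (f_1 \otimes f_2)^x = f_1^{x_1} \times f_2^{x_2}. \]
The \define{structure lenses} $a, l, r, b$ have as views the associator, unitors and symmetry of $(\Set, \times)$, and as updates the corresponding inverse bijections.
\end{definition}

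\begin{proposition}\label{prop:lens}
These data define a symmetric monoidal category $\Lens$.
\end{proposition}

\begin{proof}
On views, each axiom is the same axiom for $(\Set, \times)$.
Now fix a history of the source.
Each variable lens in the axiom receives the same history on both sides, and the updates of structure lenses do not depend on the history.
So on updates we have the same axiom for $(\Set^\op, \times)$.
\end{proof}

For a lens $f : \Phi \to \Psi$ and a continuation $k$ of $\Psi$, define a continuation $kf$ of $\Phi$ by
\[ (kf)(x) = f^x (k(fx)). \]
A continuation of $\Psi$ is the same thing as a lens $\Psi \to I$, and then $kf$ is the composite lens.
In particular $k(gf) = (kg)f$ and $k \, \id = k$.

As usual in game theory, $(w, y_{-i})$ denotes the tuple $y$ with its $i$th coordinate replaced by $w$.

\begin{definition}
Let $y$ be a history and $k$ a continuation of $\Psi_1 \otimes \cdots \otimes \Psi_n$, bracketed in any way.
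The $i$th \define{restriction} of $k$ at $y$ is the continuation of $\Psi_i$ given by
\[ (\partial_i^y k)(w) = k(w, y_{-i})_i. \]
\end{definition}

Like a partial derivative, this varies one coordinate and freezes the others.
(The analogy between open games and backpropagation is developed in \cite{diegetic}.)

\begin{proposition}[Chain rule]\label{prop:chain}
For a lens $g = g_1 \otimes g_2$, a history $y$ of its source and a continuation $k$ of its target,
\[ \partial_i^y (kg) = (\partial_i^{gy} k) \, g_i \qquad (i = 1, 2). \]
\end{proposition}

\begin{proof}
Both sides send $w$ to $g_i^w \big( k(g_i w, (gy)_{-i})_i \big)$.
\end{proof}

\section{The category of tested lenses}\label{sec:tests}

\begin{definition}
A \define{context} for $(\Phi, \Psi)$ is a pair $(x, k)$ of a history of $\Phi$ and a continuation of $\Psi$.
A \define{tested lens} $f : \Phi \to \Psi$ is a lens together with a truth value $\test k f x$ for each context, called its \define{test}.
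It acts on histories and continuations through its underlying lens.

Tested lenses are composed and tensored as lenses, with tests
\begin{align}
\test k {gf} x &= \test k g {fx} \wedge \test {kg} f x, \label{eq:comp} \\
\test k {f_1 \otimes f_2} x &= \textstyle\bigwedge_i \test {\partial_i^y k} {f_i} {x_i}, \label{eq:tensor}
\end{align}
where $y_i = f_i x_i$.
We write $f \leq g$ when $f$ and $g$ have the same underlying lens and $\test k f x$ implies $\test k g x$ in every context.
\end{definition}

Formula \eqref{eq:tensor} is a version of the Nash product of \cite{cybernetics}.

We regard an ordinary lens as a tested lens whose test is always true, and call it \define{plain}.
Plain lenses are closed under both operations, and for plain $s$ and $t$ formula \eqref{eq:comp} reads
\begin{equation}\label{eq:plain}
\begin{aligned}
\test k {fs} x &= \test k f {sx}, \\
\test k {tf} x &= \test {kt} f x.
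\end{aligned}
\end{equation}

\begin{proposition}\label{prop:test}
Disets and tested lenses form a symmetric monoidal category $\Test$, whose identities and structure morphisms are those of $\Lens$.
Composition and tensor are monotone in both arguments.
\end{proposition}

\begin{proof}
The contexts on the right of \eqref{eq:comp} and \eqref{eq:tensor} depend only on underlying lenses, so monotonicity is that of $\wedge$.
By proposition \ref{prop:lens} every axiom holds for underlying lenses.
This settles the axioms that involve only plain lenses: $\id \otimes \id = \id$, invertibility of the structure morphisms, and the coherence diagrams.
For the others we compare tests.

\emph{Category laws.}
The unit laws are cases of \eqref{eq:plain}.
Expanding by \eqref{eq:comp}, every bracketing of $f_n \cdots f_1$ has, in the context $(x, k)$, the test
\begin{equation}\label{eq:ncomp}
\textstyle\bigwedge_{i=1}^n \test {k f_n \cdots f_{i+1}} {f_i} {f_{i-1} \cdots f_1 x}.
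\end{equation}
The case $n = 3$ is associativity.

\emph{Interchange.}
Let $f = f_1 \otimes f_2$, $g = g_1 \otimes g_2$, $y = fx$ and $z = gy$.
The chain rule gives $\partial_i^y (kg) = (\partial_i^z k) g_i$, so
\begin{align*}
\test k {gf} x
&= \textstyle\bigwedge_i \big( \test {\partial_i^z k} {g_i} {y_i} \wedge \test {\partial_i^y (kg)} {f_i} {x_i} \big) \\
&= \textstyle\bigwedge_i \test {\partial_i^z k} {g_i f_i} {x_i} \\
&= \test k {g_1 f_1 \otimes g_2 f_2} x.
\end{align*}

\emph{Naturality.}
Restricting a continuation to a block of coordinates, and then to one coordinate of that block, is the same as restricting it directly to that coordinate.
So, expanding by \eqref{eq:tensor}, every bracketing of $f_1 \otimes \cdots \otimes f_n$ has the test
\begin{equation}\label{eq:ntensor}
\textstyle\bigwedge_{i=1}^n \test {\partial_i^y k} {f_i} {x_i}, \qquad y_i = f_i x_i.
\end{equation}
Naturality of a structure lens $c$ is an equation $cF = F'c$, where $F$ and $F'$ are tensor products of the same $f_i$ that differ in bracketing, in order, or by a factor $\id_I$.
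By \eqref{eq:plain} it asks that $\test {kc} F x = \test k {F'} {cx}$.
Passing from $x$ to $cx$, or from $k$ to $kc$, only rearranges coordinates in that same way, in the arguments and values of $k$ alike.
Hence each $f_i$ contributes the same conjunct of \eqref{eq:ntensor} to both sides, while a factor $\id_I$ contributes a true conjunct.
\end{proof}

\section{Open games and morphisms}\label{sec:games}

We now recall the definitions of \cite{morphisms} and translate them into $\Test$.

\begin{definition}\label{def:game}
An \define{open game} $\G : \Phi \pto \Psi$ has a set $\Sigma(\G)$ of \define{strategy profiles}, a lens $\G(\sigma) : \Phi \to \Psi$ for each profile $\sigma$, and a \define{best response relation} $\B_\G(x, k) \subseteq \Sigma(\G)^2$ for each context $(x, k)$.
There are three operators, in which $p = (\sigma, \sigma') \in \Sigma(\G)^2$ and $q = (\tau, \tau') \in \Sigma(\Hh)^2$, and $(p, q)$ stands for $((\sigma, \tau), (\sigma', \tau'))$.
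\begin{itemize}
\item $\un(\Phi) : \Phi \pto \Phi$ has one profile, whose lens is $\id_\Phi$ and which is a best response to itself in every context.
\item For $\G : \Phi \pto \Psi$ and $\Hh : \Psi \pto \Theta$, the game $\Hh \odot \G$ has profiles $\Sigma(\G) \times \Sigma(\Hh)$ and lenses $\Hh(\tau) \circ \G(\sigma)$.
Its relation at $(x, k)$ contains $(p, q)$ iff
\[ p \in \B_\G(x, k\Hh(\tau)) \text{ and } q \in \B_\Hh(\G(\sigma)x, k). \]
\item For any $\G$ and $\Hh$, the game $\G \otimes \Hh$ has profiles $\Sigma(\G) \times \Sigma(\Hh)$ and lenses $\G(\sigma) \otimes \Hh(\tau)$.
Its relation at $(x, k)$ contains $(p, q)$ iff
\[ p \in \B_\G(x_1, \partial_1^y k) \text{ and } q \in \B_\Hh(x_2, \partial_2^y k), \]
where $y = (\G(\sigma)x_1, \Hh(\tau)x_2)$.
\end{itemize}
\end{definition}

In \cite{morphisms} the last two contexts are written using operators $L$ and $R$.
The continuation given by $L$ is $k$ composed with the lens that has view $w \mapsto (w, y_2)$ and updates the first projection.
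This is $\partial_1^y k$, and likewise $R$ gives $\partial_2^y k$.

\begin{definition}\label{def:morphism}
For $\G : \Phi \pto \Psi$ and $\G' : \Phi' \pto \Psi'$, a \define{contravariant lens morphism}, or just \define{morphism}, $\G \to \G'$ is a triple $\alpha = (s, \varphi, t)$ of a lens $s : \Phi' \to \Phi$, a function $\varphi : \Sigma(\G) \to \Sigma(\G')$ and a lens $t : \Psi' \to \Psi$, such that
\begin{itemize}
\item $\G(\sigma) \circ s = t \circ \G'(\varphi\sigma)$ for every profile $\sigma$, and
\item $p \in \B_\G(sx, k)$ implies $\varphi p \in \B_{\G'}(x, kt)$, for every $p \in \Sigma(\G)^2$ and every context $(x, k)$ for $(\Phi', \Psi)$.
\end{itemize}
Here $\varphi$ acts on both members of $p$.
The three components are also written $\src(\alpha)$, $\Sigma(\alpha)$ and $\tgt(\alpha)$, and we put $\src(\G) = \Phi$ and $\tgt(\G) = \Psi$.
\end{definition}

\begin{definition}
The \define{entry} of $\G$ at $p = (\sigma, \sigma')$ is the tested lens $\G[p]$ with underlying lens $\G(\sigma)$ and test
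\[ \test k {\G[p]} x \iff p \in \B_\G(x, k). \]
\end{definition}

An open game is thus a square matrix of tested lenses whose underlying lens is constant along each row.
Both binary operators are Kronecker products of matrices.

\begin{proposition}\label{prop:entries}
The only entry of $\un(\Phi)$ is $\id_\Phi$, and
\begin{align*}
(\Hh \odot \G)[p, q] &= \Hh[q] \circ \G[p], \\
(\G \otimes \Hh)[p, q] &= \G[p] \otimes \Hh[q].
\end{align*}
\end{proposition}

\begin{proof}
The underlying lenses agree, the test of the unit game is always true, and the other two conditions in definition \ref{def:game} are \eqref{eq:comp} and \eqref{eq:tensor}.
\end{proof}

The rest of the proof depends on the next observation.

\begin{proposition}\label{prop:lax}
A triple $(s, \varphi, t)$ with the types in definition \ref{def:morphism} is a morphism $\G \to \G'$ iff
\begin{equation}\label{eq:lax}
\G[p] \circ s \leq t \circ \G'[\varphi p] \quad \text{for all } p \in \Sigma(\G)^2.
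\end{equation}
\end{proposition}

\begin{proof}
Equality of the underlying lenses is the first axiom.
By \eqref{eq:plain}, the implication between tests says that $\test k {\G[p]} {sx}$ implies $\test {kt} {\G'[\varphi p]} x$, which is the second axiom.
\end{proof}

\section{The double category of open games}\label{sec:double}

We use the explicit definition in \cite[definitions 2.1 and 2.9]{shulman}.
A \define{symmetric monoidal pseudo double category} has a symmetric monoidal category $\mathbb D_0$, a category $\mathbb D_1$, and functors
\begin{gather*}
\src, \tgt : \mathbb D_1 \to \mathbb D_0, \qquad \un : \mathbb D_0 \to \mathbb D_1, \\
\odot : \mathbb D_1 \times_{\mathbb D_0} \mathbb D_1 \to \mathbb D_1, \qquad \otimes : \mathbb D_1 \times \mathbb D_1 \to \mathbb D_1.
\end{gather*}
These satisfy the \define{boundary equations}, on objects and morphisms: $\src\un = \tgt\un = \id$, $\src(\Hh \odot \G) = \src(\G)$, $\tgt(\Hh \odot \G) = \tgt(\Hh)$, and $\src, \tgt$ preserve $\otimes$ strictly.
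There are nine families of \define{structure isomorphisms} in $\mathbb D_1$.
Five are \define{globular}, meaning that $\src$ and $\tgt$ send them to identities:
\begin{align*}
\mathfrak a &: (\J \odot \Hh) \odot \G \to \J \odot (\Hh \odot \G), \\
\mathfrak l &: \un(\tgt\G) \odot \G \to \G, \qquad \mathfrak r : \G \odot \un(\src\G) \to \G, \\
\mathfrak X &: (\Hh_1 \otimes \Hh_2) \odot (\G_1 \otimes \G_2) \\
&\qquad \to (\Hh_1 \odot \G_1) \otimes (\Hh_2 \odot \G_2), \\
\mathfrak U &: \un(\Phi_1 \otimes \Phi_2) \to \un(\Phi_1) \otimes \un(\Phi_2).
\end{align*}
The other four are sent by $\src$ and $\tgt$ to the corresponding structure morphisms of $\mathbb D_0$:
\begin{align*}
\hat a &: (\G \otimes \Hh) \otimes \J \to \G \otimes (\Hh \otimes \J), \\
\hat l &: \un(I) \otimes \G \to \G, \qquad \hat r : \G \otimes \un(I) \to \G, \\
\hat b &: \G \otimes \Hh \to \Hh \otimes \G.
\end{align*}
The axioms fall into four groups.
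\begin{enumerate}
\item The nine families are natural.
\item $\mathfrak a, \mathfrak l, \mathfrak r$ satisfy the pentagon and triangle, and $\mathfrak X, \mathfrak U$ satisfy the associativity and unit laws of a pseudofunctor.
\item $\hat a, \hat l, \hat r, \hat b$ satisfy the coherence laws of a symmetric monoidal category with unit $\un(I)$.
\item Each of $\hat a, \hat l, \hat r, \hat b$ is a transformation of double categories, that is, it is compatible with $\odot$ and $\un$ through the globular isomorphisms.
For $\hat b$ this reads $\hat b \circ \mathfrak X = \mathfrak X \circ (\hat b \odot \hat b)$ and $\hat b \circ \mathfrak U = \mathfrak U \circ \un(b)$, with $b$ the symmetry of $\mathbb D_0$.
\end{enumerate}

We take $\mathbb D_0 = \Lens^\op$, whose structure morphisms are the inverses of the structure lenses.

\begin{proposition}\label{prop:functors}
The formulas
\begin{align*}
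(s', \varphi', t') \circ (s, \varphi, t) &= (ss', \varphi'\varphi, tt'), \\
(t, \psi, w) \odot (s, \varphi, t) &= (s, \varphi \times \psi, w), \\
(s, \varphi, t) \otimes (s', \psi, t') &= (s \otimes s', \varphi \times \psi, t \otimes t'), \\
\un(s) &= (s, \id_1, s)
\end{align*}
define a category $\Game_v$ of open games and morphisms, and functors $\odot$, $\otimes$, $\un$ that satisfy the boundary equations.
\end{proposition}

\begin{proof}
Identity triples and the triples $\un(s)$ satisfy \eqref{eq:lax} with equality.
For the three binary operations, by proposition \ref{prop:entries}, the required instances of \eqref{eq:lax} are
\[ \G[p] \, s s' \leq t \, \G'[\varphi p] \, s' \leq t t' \, \G''[\varphi' \varphi p], \]
\[ \Hh[q] \, \G[p] \, s \leq \Hh[q] \, t \, \G'[\varphi p] \leq w \, \Hh'[\psi q] \, \G'[\varphi p], \]
\[ (\G[p] \otimes \Hh[q])(s \otimes s') \leq (t \otimes t')(\G'[\varphi p] \otimes \Hh'[\psi q]). \]
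The first two follow from \eqref{eq:lax} for the given morphisms, because composition is monotone.
The third is the tensor product of the two given inequalities, rewritten by interchange in $\Test$.
The category laws, functoriality and the boundary equations hold in each of the three components separately.
\end{proof}

\begin{proposition}\label{prop:isos}
The nine structure isomorphisms exist in $\Game_v$.
The $\Sigma$-component of each is the bijection $\varphi$ that moves the profile of every constituent game to the new position of that game, inserting or deleting the unique profiles of unit games.
\end{proposition}

\begin{proof}
Let $F$ be the entry of the domain at $p$, and $F'$ the entry of the codomain at $\varphi p$.
By proposition \ref{prop:entries}, $F$ and $F'$ are built in $\Test$ from the same entries of the constituent games, with $\odot$ read as composition and unit games as identities.
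Now apply proposition \ref{prop:test}.

For $\mathfrak a, \mathfrak l, \mathfrak r, \mathfrak X, \mathfrak U$ we have $F = F'$, respectively by associativity, the two unit laws, interchange and $\id \otimes \id = \id$.
We take $s$ and $t$ to be identities.
For $\hat a, \hat l, \hat r, \hat b$, naturality of the corresponding structure lens $c$ gives $F c^{-1} = c^{-1} F'$.
We take $s$ and $t$ to be these two components of $c^{-1}$.

In every case $s, \varphi, t$ are invertible and $Fs = tF'$, so also $F's^{-1} = t^{-1}F$.
By proposition \ref{prop:lax}, both $(s, \varphi, t)$ and its inverse $(s^{-1}, \varphi^{-1}, t^{-1})$ are morphisms.
\end{proof}

\begin{theorem}[Hedges]\label{thm:main}
With the structure above, $\mathbb D_0 = \Lens^\op$ and $\mathbb D_1 = \Game_v$ constitute a symmetric monoidal pseudo double category.
It has disets as objects, reversed lenses as vertical 1-morphisms, open games as horizontal 1-cells and contravariant lens morphisms as 2-cells.
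\end{theorem}

\begin{proof}
Propositions \ref{prop:functors} and \ref{prop:isos} supply all of the data.
The axioms are equations between triples, and do not involve best responses.
They are checked in the appendix.
\end{proof}

\section{States of open games}\label{sec:states}

In this section we read off the other theorems of \cite{morphisms} from \eqref{eq:ncomp}, \eqref{eq:ntensor} and \eqref{eq:lax}.

\begin{definition}
A \define{state} of $\G : \Phi \pto \Psi$ is a profile $\sigma$ together with a continuation $k$ of $\Psi$, such that $(\sigma, \sigma) \in \B_\G(x, k)$ for every history $x$ of $\Phi$.
It is said to lie \define{over} $k$.
\end{definition}

\begin{theorem}[Hedges]\label{thm:states}
The states of $\G$ are in bijection with the morphisms $\un(I) \to \G$.
The bijection is natural, where a morphism $(s, \varphi, t)$ acts on states by $(\sigma, k) \mapsto (\varphi\sigma, kt)$.
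\end{theorem}

\begin{proof}
By \eqref{eq:lax}, a morphism $\un(I) \to \G$ consists of a profile $\sigma$ and plain lenses $j : \Phi \to I$ and $k : \Psi \to I$ with $j \leq k \circ \G[(\sigma, \sigma)]$.
This says that $j = k\G(\sigma)$ and that $\test k {\G[(\sigma, \sigma)]} x$ holds for all $x$.
Naturality is the formula for composition in proposition \ref{prop:functors}.
\end{proof}

\begin{definition}
The \define{decision} $\D_Y : I \pto (Y, \R)$ has profiles $Y$.
The lens $\D_Y(\sigma)$ has view $* \mapsto \sigma$, and $(\sigma, \sigma') \in \B_{\D_Y}(*, k)$ iff $\sigma'$ maximises $k$.
\end{definition}

\begin{theorem}[Hedges]
For $n \geq 1$ and $k : \prod_{i=1}^n Y_i \to \R^n$, the states of $\bigotimes_{i=1}^n \D_{Y_i}$ over $k$ are the pure Nash equilibria of the normal form game with payoffs $k$.
\end{theorem}

\begin{proof}
There is only one history.
By \eqref{eq:ntensor}, $\sigma$ is a state over $k$ iff each $\sigma_i$ maximises $\partial_i^\sigma k = k(-, \sigma_{-i})_i$.
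This is the definition of a pure Nash equilibrium.
\end{proof}

Finally, fix sets $X_1, \ldots, X_n$ with $n \geq 1$, and write $P_i = X_1 \times \cdots \times X_i$.
In the \define{sequential game} with payoffs $k : P_n \to \R^n$, player $i$ sees a \define{partial play} $x \in P_{i-1}$ and chooses a move in $X_i$.
A pure strategy for player $i$ is a function $\sigma_i : P_{i-1} \to X_i$.
A profile is \define{subgame perfect} if it is a Nash equilibrium of the game that remains after each partial play.

\begin{definition}
The game $\D_i^\Delta : (P_{i-1}, \R^{i-1}) \pto (P_i, \R^i)$ has as profiles the functions $\sigma_i : P_{i-1} \to X_i$.
The lens $\D_i^\Delta(\sigma_i)$ has view $x \mapsto (x, \sigma_i x)$, and its updates delete the last coordinate.
Its best response relation at $(x, k)$ contains $(\sigma_i, \sigma_i')$ iff $\sigma_i' x$ maximises $k(x, -)_i$.

A state of $\D_n^\Delta \odot \cdots \odot \D_1^\Delta$ is \define{$\odot$-separable} if it equals $\alpha_n \odot \cdots \odot \alpha_1$ for some states $\alpha_i : \un(I) \to \D_i^\Delta$, where $\un(I) \odot \cdots \odot \un(I)$ is identified with $\un(I)$.
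\end{definition}

\begin{theorem}[Hedges]\label{thm:sequential}
The states of $\D_n^\Delta \odot \cdots \odot \D_1^\Delta$ over $k$ are the pure Nash equilibria of the sequential game with payoffs $k$.
Such a state is $\odot$-separable iff it is subgame perfect.
\end{theorem}

\begin{proof}
This follows from \eqref{eq:ncomp}; the details are in the appendix.
\end{proof}

\appendix

\begin{proof}[Proof (theorem \ref{thm:main})]
Two parallel morphisms are equal when their three components are, so we apply $\Sigma$, $\src$ and $\tgt$ to the four groups of axioms.

Under $\Sigma$, group 1 says that rearranging a tuple commutes with applying a function to each coordinate, which is true.
An axiom in groups 2--4 compares two paths between expressions in which each game variable occurs exactly once.
Each step is built by $\odot$ and $\otimes$ from identities, structure isomorphisms and morphisms $\un(c)$, so it carries the profile of each variable to the position of that variable.
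Both paths therefore do so.
Every other position belongs to a unit game and has only one possible value, so the two functions are equal.

The functor $\src$ preserves $\otimes$, sends $\beta \odot \alpha$ to $\src(\alpha)$, and sends $\un(c)$ to $c$.
It sends the globular families to identities and the other four to the structure morphisms of $\Lens^\op$.
Its effect on the axioms is as follows.
\begin{enumerate}
\item For a globular family, the two sides of the naturality square become the same lens.
For example, for $\mathfrak X$ and morphisms $\alpha_i : \G_i \to \G_i'$, $\beta_i : \Hh_i \to \Hh_i'$, both become $\src(\alpha_1) \otimes \src(\alpha_2)$.
For the other families we obtain naturality in $\Lens^\op$.
\item Every step is globular, so both sides become identities.
\item We obtain the same coherence law in $\Lens^\op$.
\item Each side has exactly one step that is not globular, and both of these steps become the same structure morphism of $\Lens^\op$.
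\end{enumerate}
All of these equations hold by proposition \ref{prop:lens}.
The same argument applies to $\tgt$, which sends $\beta \odot \alpha$ to $\tgt(\beta)$.
\end{proof}

\begin{proof}[Proof (theorem \ref{thm:sequential})]
Fix a profile $\sigma$ and put
\[ k_i = k \, \D_n^\Delta(\sigma_n) \cdots \D_{i+1}^\Delta(\sigma_{i+1}). \]
For $x \in P_i$, the tuple $k_i(x)$ lists the first $i$ payoffs of the play that begins with $x$ and continues according to $\sigma$.
Call $\sigma$ \emph{optimal} at $x \in P_{i-1}$ if $\sigma_i x$ maximises $k_i(x, -)_i$.

By \eqref{eq:ncomp}, $\sigma$ is a state over $k$ iff it is optimal at each partial play that it reaches.
Each player moves only once.
So a unilateral deviation affects the payoffs only through the move made at the partial play reached, and every move there arises from some deviation.
The condition is therefore that $\sigma$ is a Nash equilibrium.
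Applying this argument after each partial play shows that $\sigma$ is subgame perfect iff it is optimal at all partial plays.

By the proof of theorem \ref{thm:states}, states $\alpha_i$ with profiles $\sigma_i$ can be composed to give a state over $k$ iff each $\alpha_i$ lies over $k_i$.
Such states exist iff $\sigma$ is optimal at every $x \in P_{i-1}$, for every $i$.
This is subgame perfection.
\end{proof}

\end{document}
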